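# Set Functions with Limited Complementarity Depend on Few Items

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many items a monotone set function of supermodular width $d$ essentially depends on. Under a product distribution with marginals in $[p,1-p]$, we show that every such function with range $[0,1]$ is within $\ell_2$ distance $\varepsilon$ of a function of $(C/p)^{d+1}/\varepsilon^2$ items. This is optimal up to the absolute constant $C$. For $d\ge1$, the best previous bound was exponential in $1/\varepsilon^2$, even under the uniform distribution. We also determine the approximate degree of these functions and prove a multiplicative version of the theorem. As an application, for fixed $d$, $p$ and accuracy, we learn them within a factor $1+\gamma$ from $O(\log n)$ samples, with no Lipschitz assumption.

## Introduction

A seller who wants to learn a customer's valuation may have a very large catalog. It helps if the value of a typical bundle can be predicted from a short list of items. For submodular valuations such a list always exists: about $1/\varepsilon^2$ items give error $\varepsilon$ (Feldman and Vondrák 2016). This property is fragile. Fractionally subadditive (XOS) valuations, which are still complement-free, can require $2^{\Omega(1/\varepsilon)}$ items.

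Zhang (2019) studied the learning of valuations with complements, as measured by their *supermodular width* $d$. That work treats 1-Lipschitz functions with minimum nonzero value 1 under product distributions. It learns them within a factor $O((d+1)^2\log(1/\varepsilon))$, essentially by predicting a constant on all sets of nonzero value. It also proves that nearly $n^{d+1}$ samples are needed when each item appears with probability about $1/n$.

More accurate prediction requires knowing which items matter. Here bounded width seems to offer little. An item may have $n-1$ potential complements, and which ones it needs may change with the rest of the bundle. This leads to our question:

*Can a bounded amount of complementarity make exponentially many items relevant?*

We show that it cannot.

**Theorem 1 (Main Theorem, Informal).** *Under a product distribution with marginals bounded away from 0 and 1, every monotone function of supermodular width $d\ge1$ with range $[0,1]$ is $\varepsilon$-close to a function of $2^{O(d)}/\varepsilon^2$ items. Some such functions require $2^{\Omega(d)}/\varepsilon^2$ items, up to a constant factor.*

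Throughout, we use the following conventions.

- The function $f:2^{[n]}\to\mathbb R_{\ge0}$ is monotone. We write $f(v|S)=f(S\cup\{v\})-f(S)$ and $\partial_vf(S)=f(v|S\setminus\{v\})$.
- For a vector $x$, the distribution $\mu_x$ includes each item $v$ independently with probability $x_v$, and $\mathbb E_x$ denotes its expectation. A scalar subscript stands for a constant vector.
- Unless stated otherwise, expectations and norms refer to a product distribution $\mu$ with marginals $p_v\in[p,1-p]$, where $0<p\le1/2$.

### Juntas and PMAC-Learning

**Definition 1.** A function $h$ is a *$k$-junta* if $h(S)$ depends only on $S\cap J$, for some set $J$ of at most $k$ items. A function $h\ge 0$ is a *$(1+\gamma,\varepsilon)$-approximation* of $f$ if
$$\Pr_{S\sim\mu}[h(S)\le f(S)\le(1+\gamma)h(S)]\ge1-\varepsilon .$$

In the PMAC model of Balcan and Harvey (2011), a learner receives independent samples $(S,f(S))$ with $S\sim\mu$. It must output such an approximation with probability $1-\delta$. We allow hypotheses outside the target class and state running times explicitly.

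### Classes of Set Functions

**Definition 2 (Chen, Teng, and Zhang 2019).** A set $T$ is *supermodular* for $f$ if there are $v$ and $S$ with $f(v|S\cup T)>f(v|S\cup T')$ for every $T'\subsetneq T$. The class SMW-$d$ consists of the functions with no supermodular set of size greater than $d$.

SMW-0 is the class of monotone submodular functions. SMW-$d$ contains all functions of supermodular degree at most $d$ (Feige and Izsak 2013), and all monotone DNFs of width $d+1$. We use an equivalent description, adapting a term of Chen, Teng, and Zhang.

**Definition 3.** A function $g:2^X\to\mathbb R_{\ge0}$ is *$d$-scopic* if for all $S\subseteq Y\subseteq X$ there is a set $Z$ with
$$S\subseteq Z\subseteq Y,\qquad |Z\setminus S|\le d,\qquad g(Z)\ge g(Y).$$
The *envelope* of $g$ is $g^*(S)=\max_{Y\supseteq S}g(Y)$.

**Proposition 1 (Chen, Teng, and Zhang 2019, Theorem 1).** *A function $f$ is in SMW-$d$ if and only if every $\partial_vf$ is $d$-scopic.*

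### Our Results and Techniques

Functions in SMW-$d$ are self-bounding (Zhang 2019), so they have bounded total influence. To our knowledge, the best previous bounds come from the general theory of such functions (Feldman and Vondrák 2016). For fixed $d\ge1$, range $[0,1]$, the uniform distribution and $\ell_2$ error $\varepsilon$, the comparison is as follows.

| | Previously | This paper |
|---|---|---|
| Junta size | $2^{O(1/\varepsilon^2)}$ | $\Theta(1/\varepsilon^2)$ |
| Polynomial degree | $O(1/\varepsilon^2)$ | $\Theta(1/\varepsilon)$ |
| Learning time | $2^{O(1/\varepsilon^4)}\mathrm{poly}(n)$ | $2^{\tilde O(1/\varepsilon)}n\log n$ |

For $d\ge2$, we show that learning requires $2^{\Omega(1/\varepsilon)}$ samples. All three of our upper bounds fail for general self-bounding functions (Feldman and Vondrák 2015; 2016).

**The combinatorial subtask.** For a submodular function, a large marginal stays large when items are deleted. At width $d$, it can be restored by putting back $d$ items, but there may be $n^d$ candidates for these. Direct counting therefore shows only that the marginal survives random deletion with probability about $n^{-d}$. We prove that it survives with probability $2^{-O(d)}$, on average over the deletion rate. This is the main new step.

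**The statistical subtask.** From this we deduce that $\sum_v\|\partial_vf\|_q$ is at most a constant times $\mathbb E[f]$, for every fixed $q$. Self-bounding gives only the case $q=1$. The case $q=2$ rules out a large collection of items that each matter rarely.

**Putting it together.** The junta and degree bounds follow quickly. The same argument for relative marginals gives a $(1+\gamma,\varepsilon)$-approximation on $O(\gamma^{-2}\log^{d+2}(2/(\gamma\varepsilon)))$ items, for fixed $d$ and $p$. This yields a learner with factor $1+\gamma$, whose sample size is logarithmic in $n$ and whose running time is nearly linear in $n$. Unlike Zhang's learner, it needs bounded marginals, and its dependence on $1/\varepsilon$ is quasipolynomial. We leave open whether that dependence can be made polynomial.

### Additional Related Work

Our contribution concerns $d\ge1$. For $d=0$, Feldman and Vondrák (2015; 2016) prove additive and multiplicative junta theorems, and show that few items have large marginals with noticeable probability. They use the boosting lemma for down-closed events (Goemans and Vondrák 2006), an elementary form of which we also use. Their PMAC learner takes time exponential in $1/(\gamma\varepsilon)^2$.

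For Boolean functions, junta theorems follow from DNF compression. Lovett, Wu, and Zhang (2020) show that $(2+\frac1w\log\frac1\varepsilon)^{O(w)}$ terms suffice at width $w$ under the uniform distribution. We share with both lines of work the plan of showing that something rarely relevant becomes often relevant after a random simplification. Their arguments rely on decreasing marginals or on a fixed list of terms, and SMW-$d$ provides neither.

Our use of minimal completions of random sets resembles the minimum fragments of Park and Pham (2024). Averaging a logarithm over random times recalls Paturi, Pudlák, and Zane (1997).

## The Combinatorial Subtask: Marginals Survive Random Deletion

**Lemma 1 (Thinning).** *Let $g:2^X\to\mathbb R_{\ge0}$ be $d$-scopic, let $0<\lambda\le1$, and let $x\in[\lambda,1]^X$. Then*
$$\int_0^1s\,\mathbb E_{sx}[g]\,ds\ \ge\ e^{-1}\,(e^{-10}\lambda)^d\;\mathbb E_x[g^*].$$

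For example, taking $x=1$ shows that the Shapley value of an item $v$ is at least $e^{-10d-1}\partial_vf([n])$.

The exponential loss in the lemma is necessary. Split $X$ into $d$ large blocks of even size, and let $g$ indicate the sets that meet every block evenly. Then $g$ is $d$-scopic and $g^*=1$, but $\mathbb E_s[g]\approx2^{-d}$ for $0<s<1$. This example also shows that retaining a fixed set of $d$ items need not keep $g$ large.

In the proof, we delete items in random order, but hold a few back so that $g$ stays large. An item that is being held could have been offered for deletion later, with the same outcome. This symmetry implies that, with constant probability, no item is being held.

*Proof of Lemma 1.* For $\alpha\ge0$, the indicator of $\{g>\alpha\}$ is $d$-scopic, and its envelope is the indicator of $\{g^*>\alpha\}$. By integrating over $\alpha$, we may assume that $g$ is the indicator of a family $\mathcal G$.

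Give each item $a$ an independent time $t_a$, uniform in $[0,1/x_a]$. For $s\in[0,1]$, the set $R_s=\{a:t_a\le s\}$ has distribution $\mu_{sx}$. Let $\mathcal E$ be the event that some member of $\mathcal G$ contains $R_1$. Then $\Pr[\mathcal E]=\mathbb E_x[g^*]$.

**Step 1: a chain inside $\mathcal G$.** Fix a linear order on $2^X$ in which every set comes after its proper subsets. Suppose $\mathcal E$ holds. Let $1=s_0>s_1>\dots>s_m=0$ include all the times $t_a\le1$. Define:

- $Y_{s_0}$ to be the first member of $\mathcal G$ containing $R_1$;
- $Y_{s_j}$ to be the first $Y\in\mathcal G$ with $R_{s_j}\subseteq Y\subseteq Y_{s_{j-1}}$;
- $Y_s=Y_{s_j}$ for $s_j\le s<s_{j-1}$.

Each $Y_s$ is inclusion-minimal among the members of $\mathcal G$ containing $R_s$. Hence inserting extra points $s_j$ does not change the chain $(Y_s)$. Since $g$ is $d$-scopic, minimality also gives
$$|Y_s\setminus R_s|\le d\qquad\text{for all }s\in[0,1].\tag{1}$$

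Call $a$ *held* if $a\in Y_s\setminus R_s$ for some $s$. For a held item, put $r_a=\min\{s:a\in Y_s\}$ and $\ell_a=t_a-r_a>0$. Then $a\in Y_s\setminus R_s$ exactly when $s\in[r_a,t_a)\cap[0,1]$.

**Step 2: invariance.** Suppose $a$ is held, and replace $t_a$ by any value in $(r_a,t_a)$. We claim that $\mathcal E$ still holds and the chain is unchanged.

The new sets $R'_s$ satisfy $R_s\subseteq R'_s\subseteq Y_s$, so $\mathcal E$ holds. Use a common list of points $s_j$ for the two constructions, and induct on $j$. At step $j$, the new candidates form a subfamily of the old candidates, and this subfamily contains the old choice $Y_{s_j}$. So the same set is chosen. In particular, $a$ is still held, with the same $r_a$.

**Step 3: replacing indicators by weights.** Fix $s\in(0,1)$. On $\mathcal E$, let $\chi_a(s)$ indicate that $a\notin Y_s\setminus R_s$. If $a$ is held and $r_a\le s$, put
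$$w_a(s)=\begin{cases}\min\left\{1,\dfrac{(s-r_a)^2}{16\,\ell_a^2}\right\}&\text{if }t_a\le1,\\[2mm] \lambda(s-r_a)/2&\text{if }t_a>1.\end{cases}$$
Otherwise put $w_a(s)=1$. We claim that
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_aw_a(s)\Big]\le\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_a\chi_a(s)\Big]\le\mathbb E_{sx}[g].\tag{2}$$
The second inequality holds because $\prod_a\chi_a(s)=1$ implies $R_s=Y_s\in\mathcal G$.

For the first, we replace $w_a$ by $\chi_a$ one item at a time. Fix all times except $t_a$. Values of $t_a$ for which $\mathcal E$ fails, or $a$ is not held, contribute equally before and after the replacement.

Group the remaining values of $t_a$ by the chain they produce. By Step 2, each group is an interval of some length $L>0$ whose left endpoint is $r_a$. The factors belonging to any other item $b$ are constant on this interval, since they depend only on the chain and on $t_b$. It therefore suffices to compare the integrals of $w_a(s)$ and $\chi_a(s)$ over the interval.

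If $r_a>s$, both functions equal 1. Otherwise let $u=s-r_a$. The function $\chi_a(s)$ indicates $t_a\le s$, so its integral is $\min\{L,u\}$. The integral of $w_a(s)$ is at most $L$, because $w_a\le1$. Since $t_a\le1/\lambda$, it is also at most
$$\int_0^\infty\min\Big\{1,\frac{u^2}{16\ell^2}\Big\}\,d\ell+\frac1\lambda\cdot\frac{\lambda u}2=\frac u2+\frac u2=u .$$
This proves (2).

**Step 4: averaging over $s$.** Fix an outcome in $\mathcal E$. A held item with $t_a\le1$ satisfies
$$\int_0^1\ln w_a(s)\,ds\ge2\int_0^{4\ell_a}\ln\frac u{4\ell_a}\,du=-8\ell_a .$$
By (1), the numbers $\ell_a$ of these items sum to at most $d$.

A held item with $t_a>1$ lies in $Y_1\setminus R_1$, so there are at most $d$ of them. Each satisfies
$$\int_0^1\ln w_a(s)\,ds\ge\int_0^1\ln\frac{\lambda u}2\,du=\ln\frac\lambda{2e}.$$
Since $\int_0^1\ln s\,ds=-1$, Jensen's inequality gives
$$\int_0^1s\prod_aw_a(s)\,ds\ge e^{-1}e^{-8d}\Big(\frac\lambda{2e}\Big)^d\ge e^{-1}(e^{-10}\lambda)^d .$$
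Multiply by $\mathbf 1_{\mathcal E}$, take expectations, and apply (2). ∎

## The Statistical Subtask: Higher Moments of Marginals

We first need the self-bounding property noted by Zhang (2019). We include a proof.

**Lemma 2.** *If $f\in$ SMW-$d$, then $\sum_{v\in S}\partial_vf(S)\le(d+1)f(S)$ for every $S$.*

*Proof.* Start with $A=\emptyset$. While $A\ne S$, choose $v\in S\setminus A$ with the largest $\partial_vf(S)$. By Proposition 1, there is $Z$ with $A\subseteq Z\subseteq S\setminus\{v\}$, $|Z\setminus A|\le d$ and $f(v|Z)\ge\partial_vf(S)$. Replace $A$ by $Z\cup\{v\}$.

This raises $f(A)$ by at least $\partial_vf(S)$. The new items contribute at most $(d+1)\partial_vf(S)$ to the sum in the lemma. Summing over the steps completes the proof. ∎

Let $C_0=e^{11}$, so that $e(d+1)e^{10d}\le C_0^{d+1}$.

**Theorem 2 (Moment Inequality).** *For $f\in$ SMW-$d$ and every integer $q\ge1$,*
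$$\sum_vp_v\|\partial_vf\|_q\le(C_0q)^{d+1}\,p^{-d(1-1/q)}\;\mathbb E[f].$$

The power of $p$ is exact, as the conjunction of $d+1$ items shows.

*Proof.* Put $x_v=1-(1-p_v)^{1/q}$, so that $p_v/q\le x_v\le p_v$. Draw $R^1,\dots,R^q$ independently from $\mu_x$. Their union $Y$ has distribution $\mu$. Let $R^1_s$ keep each item of $R^1$ independently with probability $s$.

Fix $v$, and write $g=\partial_vf$ and $A_v=\int_0^1s\,\mathbb E_{sx}[g]\,ds$. We apply Lemma 1 twice. On the ground set $[n]$, with $\lambda=p/q$, it gives
$$\mathbb E[g^*(R^i)]\le e\,(e^{10}q/p)^dA_v.\tag{3}$$

Next condition on $Y$. Then $R^1$ has a product distribution on $Y$, with marginals $x_a/p_a\ge1/q$. The restriction of $g$ to subsets of $Y$ is $d$-scopic, and its envelope is at least $g(Y)$ everywhere. Hence
$$g(Y)\le e\,(e^{10}q)^d\int_0^1s\,\mathbb E[g(R^1_s)\mid Y]\,ds .$$

Multiply by $g(Y)^{q-1}$ and take expectations. We have $g(Y)\le g^*(R^i)$ for every $i$, and the sets $R^1_s,R^2,\dots,R^q$ are independent. Therefore
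$$\mathbb E[g(Y)^q]\le e\,(e^{10}q)^d\,A_v\prod_{i=2}^q\mathbb E[g^*(R^i)].$$
Together with (3), this gives $\|\partial_vf\|_q\le e\,(e^{10}q)^dp^{-d(1-1/q)}A_v$.

Finally, $\partial_vf(S)$ does not depend on whether $v\in S$. By Lemma 2 and monotonicity,
$$\sum_vp_vA_v\le q\sum_vx_vA_v=q\int_0^1\mathbb E_{sx}\Big[\sum_{v\in S}\partial_vf(S)\Big]ds\le q(d+1)\,\mathbb E[f].\qquad∎$$

## Putting Everything Together: Juntas and Learning

### Approximation by Juntas

**Theorem 3 (Juntas and Degree).** *Let $f\in$ SMW-$d$ and $M=(4C_0^2/p)^{d+1}$. For every integer $k\ge1$, there are a $k$-junta $h$ and a polynomial $P$ of degree less than $2k$ such that*
$$\|f-h\|_2\le\sqrt{M/k}\;\mathbb E[f],\qquad\|f-P\|_2\le\frac{\sqrt M}{k}\,\mathbb E[f].$$

*Proof.* We may assume $k<n$. Put $a_v=\|\partial_vf\|_2$, and let $J$ consist of the $k$ items with the largest $a_v$. Every $v\notin J$ has $a_v\le\frac1{pk}\sum_up_ua_u$.

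In the orthonormal Fourier basis of $\mu$, we have $\sum_{T\ni v}\hat f(T)^2=p_v(1-p_v)a_v^2$. Theorem 2 with $q=2$ thus gives
$$\sum_T|T\setminus J|\,\hat f(T)^2\le\sum_{v\notin J}p_va_v^2\le\frac{(\sum_up_ua_u)^2}{pk}\le\frac Mk\,\mathbb E[f]^2.\tag{4}$$
Let $h$ keep the terms with $T\subseteq J$, and let $P$ keep those with $|T|<2k$. The discarded terms have $|T\setminus J|\ge1$ and $|T\setminus J|\ge k$, respectively. ∎

**Theorem 4 (Multiplicative Juntas).** *There is an absolute constant $C\ge1$ such that, for all $\gamma,\varepsilon\in(0,1)$, every $f\in$ SMW-$d$ has a $(1+\gamma,\varepsilon)$-approximation that is a junta of size*
$$k(\gamma,\varepsilon)=\left\lceil\frac1{\gamma^2}\Big(\frac C{p^2}\ln\frac2{p\gamma\varepsilon}\Big)^{d+2}\right\rceil .$$

The idea is to apply Lemma 1 to the relative marginals $\partial_vf(S)/f(S\cup\{v\})$. Outside a small set of items, these are all small with high probability, so $\ln f$ is concentrated once that set is fixed. The full proof appears after the references.

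**Theorem 5 (Many Items Are Needed).** *Let $0<\varepsilon\le1/8$. Each of the following holds for some $n$ and some $f\in$ SMW-$d$ with range in $[0,1]$.*

1. *Under $\mu_p$, every junta within $\ell_2$ distance $\varepsilon$ of $f$ has more than $p^{-(d+1)}/(400\varepsilon^2)$ items.*
2. *If $d\ge1$, then under the uniform distribution, every polynomial within $\ell_2$ distance $\varepsilon$ of $f$ has degree at least $1/(2\varepsilon)-1$.*
3. *If $b$ is a positive integer with $\varepsilon<2^{-(d+1)b}$, then under the uniform distribution, every $(1+\gamma,\varepsilon)$-approximation of $f$ depends on at least $b^{d+1}$ items.*

So the exponent $d+2$ of the logarithm in Theorem 4 is within one of optimal.

*Proof.* (1) Let $\theta=p^{d+1}$, $m=\lceil1/\theta\rceil$ and $k=\lfloor1/(50\varepsilon^2)\rfloor$. Then $1\le m\theta\le3/2$. Let $f$ be the average of $k$ tribes functions on disjoint blocks, each the OR of $m$ disjoint conjunctions of $d+1$ items. A positive marginal of an item is restored by adding the other $d$ items of its conjunction, so $f\in$ SMW-$d$.

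Suppose $|J|\le km/4$. In at least $k/2$ blocks, at least $m/2$ conjunctions avoid $J$. In such a block, condition on all items of the conjunctions that meet $J$. This extra conditioning can only lower the expected conditional variance, which is still at least
$$(1-\theta)^m\big(1-(1-\theta)^{m/2}\big)\ge4^{-3/2}(1-e^{-1/2})\ge1/24 .$$
The blocks are independent, so every function of $S\cap J$ has squared error at least $1/(48k)>\varepsilon^2$. Finally, $k\ge1/(100\varepsilon^2)$.

(2) Let $n=\lceil1/(2\varepsilon)\rceil-1$ and $f(S)=\frac2n\lfloor|S|/2\rfloor$. For $v\notin S$, the marginal $f(v|S)$ is maximal whenever $|S|$ is odd, so $f\in$ SMW-1. Also $|\hat f([n])|=1/(2n)>\varepsilon$, so degree $n$ is needed.

(3) Let the items be the non-root nodes of the complete $b$-ary tree of depth $d+1$. Let $f(S)$ indicate that $S$ contains all $d+1$ items of some root-to-leaf path. This is a monotone DNF of width $d+1$.

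A leaf is pivotal if its $d$ non-root ancestors are present and all siblings along its path are absent. This has probability $2^{1-(d+1)b}$. If $h$ ignores the leaf, it fails on at least one set of each pivotal pair. So $h$ must depend on all $b^{d+1}$ leaves. ∎

### Learning Algorithms

Following Feldman and Vondrák (2016), we first screen the items by their correlation with the labels, and then search among the survivors. Since the values of $f$ may span many scales, we screen using threshold events. Define
$$\Delta_v(\tau)=\Pr[f(S)\ge\tau\mid v\in S]-\Pr[f(S)\ge\tau\mid v\notin S],\qquad\Delta_v=\max_\tau\Delta_v(\tau).$$

> **Algorithm 1: learning within a factor $1+\gamma$.**
>
> 1. Set $k=k(\gamma/3,\varepsilon/5)$ and $\kappa=\varepsilon/(5k2^k)$.
> 2. Estimate every $\Delta_v$ from half of the samples. Let $I$ be the set of items whose estimate is at least $3\kappa/4$.
> 3. Among all functions $h\ge0$ of at most $k$ items of $I$, output one that satisfies $h(S)\le f(S)\le(1+\gamma)h(S)$ on as many of the remaining samples as possible.

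**Theorem 6 (Learning within $1+\gamma$).** *Let $f\in$ SMW-$d$, $\gamma,\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$. With probability $1-\delta$, Algorithm 1 outputs a $(1+\gamma,\varepsilon)$-approximation of $f$, using*

- *$N=2^{O(k)}\log(n/\delta)$ samples, and*
- *$O\big((n+2^{O(k^2)})N\log N\big)$ arithmetic operations.*

**Theorem 7 (Learning in $\ell_2$).** *Fix $d$ and $p$, let $\mu$ be known, and let $\varepsilon,\delta\in(0,1/2)$. Functions in SMW-$d$ with range in $[0,1]$ can be learned to $\ell_2$ error $\varepsilon$, with probability $1-\delta$, from $2^{O(\varepsilon^{-1}\log(1/\varepsilon))}\log(n/\delta)$ samples. The running time is $n$ times a bound of the same form. For $d\ge2$, success probability $2/3$ under the uniform distribution requires $2^{\Omega(1/\varepsilon)}$ samples or value queries as $\varepsilon\to0$.*

Both proofs appear after the references.

## Omitted Proofs

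We use the following concentration inequality.

**Lemma 3 (Maurer 2006).** *Let $\Phi$ be a bounded function of independent random variables, and let $\Phi_i$ be its infimum over the $i$th variable. Suppose that $\Phi-\Phi_i\le b$ for all $i$ and $\sum_i(\Phi-\Phi_i)^2\le\nu$, everywhere. Then for $\beta>0$,*
$$\Pr[|\Phi-\mathbb E\Phi|>\beta]\le2\exp\Big(-\frac{\beta^2}{2\nu+2b\beta/3}\Big).$$

*Proof of Theorem 4.* Let $\rho_v(S)=\partial_vf(S)/f(S\cup\{v\})$, with $0/0=0$. Passing to a subset cannot increase the denominator, so $\rho_v$ is $d$-scopic by Proposition 1. By Lemma 2,
$$\sum_{v\in S}\rho_v(S)\le d+1.\tag{5}$$
Set $\beta=\gamma/8$ and $\alpha=\beta^2/(10(d+1)\ln(32/\varepsilon))$.

**Choosing the items.** The family $\mathcal D_v=\{S:\rho_v^*(S)>\alpha\}$ is closed under taking subsets. Put $\pi_v=\mu_{p^2}(\mathcal D_v)$.

Let $q\ge1$ be an integer and $\lambda=p^2/q$. The union of $q$ independent draws from $\mu_\lambda$ has marginals at most $p^2$. If it lies in $\mathcal D_v$, so does every draw. Hence $\pi_v\le\mu_\lambda(\mathcal D_v)^q$. Markov's inequality, Lemma 1 and (5) now give
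$$\sum_v\pi_v^{1/q}\le\frac{e\,(e^{10}/\lambda)^d}{\alpha\lambda}\int_0^1\mathbb E_{s\lambda}\Big[\sum_{v\in S}\rho_v(S)\Big]ds\le\frac{(C_0q/p^2)^{d+1}}\alpha=:K_q .$$

Let $\eta=(\varepsilon/(8K_2))^2$ and $J=\{v:\pi_v>\eta\}$. Then
$$\sum_{v\notin J}\pi_v\le\sqrt\eta\,K_2=\varepsilon/8 .$$
Taking $q=\lceil\ln(1/\eta)/(d+1)\rceil=O(\ln\frac2{p\gamma\varepsilon})$ gives $|J|\le\eta^{-1/q}K_q\le e^{d+1}K_q$. This is at most $k(\gamma,\varepsilon)$ for a suitable $C$.

**Resampling the other items.** Draw $S\sim\mu$, and obtain $S'$ by resampling all items outside $J$. The set $Q=S\cap S'$ has a product distribution with marginals at least $p^2$. So with probability at least $1-\varepsilon/8$, it lies in no $\mathcal D_v$ with $v\notin J$. Fix such a $Q$. Then $\rho_v(Y)\le\alpha\le1/2$ for all $Y\supseteq Q$ and $v\notin J$.

If $f(Q)=0$, then adding items outside $J$ keeps the value at zero, so $f(S)=f(S')=0$. Otherwise define $\Phi(W)=\ln f(Q\cup W)$ for $W\subseteq[n]\setminus(J\cup Q)$. For $v\in W$,
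$$0\le\Phi(W)-\Phi(W\setminus\{v\})=-\ln(1-\rho_v(Q\cup W))\le2\rho_v(Q\cup W).$$
By (5), Lemma 3 applies with $b=2\alpha$ and $\nu=4\alpha(d+1)$.

Given $Q$, the sets $S\setminus Q$ and $S'\setminus Q$ have the same product distribution. So each of $\ln f(S)$ and $\ln f(S')$ differs from their common mean by more than $\beta$ with probability at most
$$2\exp\big(-\beta^2/(10\alpha(d+1))\big)=\varepsilon/16 .$$
Altogether, $f(S)$ and $f(S')$ are within a factor $e^{2\beta}$ of each other with probability at least $1-\varepsilon/4$.

**The approximation.** Let $m$ be a conditional median of $f(S)$ given $S\cap J$. If $f(S)\notin[e^{-2\beta}m,e^{2\beta}m]$, then with probability at least $1/2$ over $S'$, the two values are not within a factor $e^{2\beta}$. So $f(S)$ lies outside this interval with probability at most $\varepsilon/2$. Since $e^{4\beta}\le1+\gamma$, we may take $h=e^{-2\beta}m$. ∎

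*Proof of Theorem 6.* By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, $O(\log(n/\delta)/(p\kappa^2))$ samples estimate every $\Delta_v$ within $\kappa/4$, with probability $1-\delta/2$. Assume this happens. Then $\Delta_v\ge\kappa/2$ for $v\in I$, and $\Delta_v<\kappa$ for $v\notin I$.

**The set $I$ is small.** The events $\{f\ge\tau\}$ form a chain. Choose $O(1/(p\kappa))$ of them so that every event in the chain differs from a chosen one by measure at most $p\kappa/4$. Replacing an event by that chosen one changes $\Delta_v(\tau)$ by at most $\kappa/4$. Thus every $v\in I$ has $\Delta_v(\tau)\ge\kappa/4$ for some chosen $\tau$.

For each $\tau$, Bessel's inequality gives $\sum_vp_v(1-p_v)\Delta_v(\tau)^2\le1$. Hence $|I|=O(p^{-2}\kappa^{-3})=2^{O(k)}$.

**The set $I$ supports a good junta.** Let $h$ be the $(1+\gamma/3,\varepsilon/5)$-approximation from Theorem 4, depending on the set $J$. Let $\tilde f$ be $f$ rounded down to $\{0\}\cup\mathrm{range}(h)$. It is determined by at most $2^k$ threshold events. Wherever $h$ succeeds,
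$$h\le\tilde f\le f\le(1+\gamma/3)h .$$

Obtain $S'$ from $S\sim\mu$ by resampling the items of $J\setminus I$ one at a time. By monotonicity, $\Delta_v(\tau)$ is the probability that $v$ is pivotal for the event $\{f\ge\tau\}$. Hence $\Pr[\tilde f(S)\ne\tilde f(S')]\le k2^k\kappa=\varepsilon/5$.

With probability at least $1-3\varepsilon/5$, these two values agree and $h$ succeeds on both sets. In that case
$$h(S')\le f(S)\le(1+\gamma/3)\tilde f(S')\le(1+\gamma/3)^2h(S')\le(1+\gamma)h(S').$$
Fixing the best outcome of the resampling gives a $(1+\gamma,3\varepsilon/5)$-approximation that depends only on $J\cap I$.

**The search finds a good junta.** There are $2^{O(k^2)}$ sets $K\subseteq I$ with $|K|\le k$. For each $K$, a hypothesis chooses one interval of labels for each value of $S\cap K$. The corresponding success events have VC dimension at most $2^{k+1}$. So $2^{O(k)}\log(1/\delta)$ samples estimate all success probabilities within $\varepsilon/5$, with probability $1-\delta/2$. The output then has error at most $\varepsilon$.

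After sorting the labels, each estimate in step 2 takes one scan. For each $K$, step 3 takes one scan per value of $S\cap K$. This gives the running time. ∎

*Proof of Theorem 7.* By (4), there is a set $J$ of $k=O(1/\varepsilon^2)$ items such that the sets $T\not\subseteq J$ carry Fourier weight at most $\varepsilon^2/4$. Likewise, the sets larger than some $D=O(1/\varepsilon)$ carry weight at most $\varepsilon^2/4$.

Let $\kappa=\varepsilon^2/k$. Estimate every $\mathbb E[\partial_vf]=\mathbb E[f\mid v\in S]-\mathbb E[f\mid v\notin S]$ within $\kappa/4$. Let $I$ consist of the items whose estimate is at least $3\kappa/4$. By Lemma 2, $|I|\le2(d+1)/(p\kappa)$.

Every $v\notin I$ has $\|\partial_vf\|_2^2\le\mathbb E[\partial_vf]<\kappa$. So the sets meeting $J\setminus I$ carry weight at most $k\kappa/4=\varepsilon^2/4$. Thus all but $3\varepsilon^2/4$ of the weight lies on the subsets of $I$ of size at most $D$.

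There are at most $(|I|+1)^D$ such subsets, and their basis functions are bounded by $p^{-D/2}$. As in Linial, Mansour, and Nisan (1993), estimate their coefficients to total squared error $\varepsilon^2/4$. Hoeffding's inequality gives the stated bounds.

For the lower bound, we make the marginals maximal on periodic levels, a device used by Chen, Teng, and Zhang (2019). Let $n=\lceil1/(8\varepsilon)\rceil-1\ge3$. Choose independent uniform bits $b(S)$, and define
$$n\,f(S)=\begin{cases}2j&\text{if }|S|=3j,\\2j+b(S)&\text{if }|S|=3j+1,\\2j+1&\text{if }|S|=3j+2.\end{cases}$$
For $v\notin S$, the marginal $f(v|S)$ is $0$ or $1/n$, and it equals $1/n$ whenever $|S|\equiv2\pmod3$. Such a level is reached by adding at most two items, so $f\in$ SMW-2.

At least $2^n/4$ sets carry a random bit. A learner that sees at most $2^n/8$ values misses at least $2^n/8$ of these bits. On each missed set, its hypothesis errs by at least $1/(2n)$ with probability at least $1/2$, independently. With probability at least $1/2$, this happens on at least half of them. The squared error is then at least $1/(64n^2)>\varepsilon^2$. ∎
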